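\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Tight Bounds for Node-Specific Space Selection and Representation in Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gromov hyperbolicity of a node's $k$-hop neighborhood has been proposed as a guide for choosing the geometry in which that node is represented. This proposal raises two questions. Can a graph neural network recover the quantity? And does a small value at a node guarantee an accurate, compact representation around that node, whatever the rest of the graph looks like? We answer both for arbitrary unweighted graphs on $n$ nodes. Allow a factor $\alpha$ in the hyperbolicity and a factor $\lambda$ in the radius. Up to factors depending on $k$ and $\log n$, a message passing network that estimates the hyperbolicity at all nodes needs capacity (width times depth) $n^{\Theta(1/\lambda)+2^{-\Theta(\alpha)}}$, and this capacity suffices. The same expression gives the optimal size of node representations from which every distance can be decoded with additive error $\alpha$ times the local hyperbolicity. At the exact radius, estimation needs capacity linear in $n$, already for $k=2$. All lower bounds are unconditional.
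\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{H}{yperbolic} geometry suits graphs that branch like trees, while Euclidean geometry suits graphs that resemble lattices. Graph neural networks (GNNs) have been built for the former \cite{chami} and for both together \cite{zhu}. Since one graph can contain regions of either kind, it is natural to let the choice depend on the node.

Lee, Ji and Tay \cite{lee} base this choice on the \emph{geometric hyperbolicity} $\delta_v(k)$, the four-point hyperbolicity of the subgraph induced by the $k$-hop neighborhood of a node $v$. Their Joint Space Graph Neural Network (JSGNN) produces a selection weight at each node, and a Wasserstein loss aligns the distribution of these weights with that of $\delta_v(k)$. Two premises underlie the design. The first is that a GNN can track $\delta_v(k)$. The second is that $\delta_v(k)$ indicates how well the surroundings of $v$ can be represented. Both are supported in \cite{lee} by experiments.

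Neither premise is evident. A neighborhood may contain most of the graph, and one node may lie in almost all neighborhoods. A state of bounded size must then serve many four-point problems at once. Similarly, the representation of a node must serve all neighborhoods containing it, including those that are far from tree-like.

Here we determine the cost of both premises. We allow the hyperbolicity to be off by a factor $\alpha$ and the radius by a factor $\lambda$. For fixed large $\alpha,\lambda$ and $k=n^{o(1)}$ large compared with $\alpha$, the optimal capacity of a network that estimates every $\delta_v(k)$ is
\begin{equation}\label{eq:law}
n^{\Theta(1/\lambda)+2^{-\Theta(\alpha)}}.
\end{equation}
The optimal number of bits per node needed to decode distances with additive error $\alpha$ times the local hyperbolicity is also \eqref{eq:law}. The two relaxations behave very differently. With a polylogarithmic budget, the best $\alpha$ is $\Theta(\log\log n)$, while the best $\lambda$ is $\Theta(\log n/\log\log n)$. Locating a tree-like region is thus exponentially more expensive, in approximation factor, than measuring how tree-like it is.

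Three lines of work are closest to ours. The hyperbolicity of a single graph can be computed in polynomial time \cite{fiv}. It can be approximated within a constant factor in quadratic time from the distance matrix \cite{ccpp}, with factor $8$ and additive constant $1$ in \cite{ccddmv}. Gavoille and Ly \cite{gl} gave distance labels of $O(\log^2 n)$ bits with additive error $O(\log n)$ for graphs of bounded hyperbolicity, and showed that polylogarithmic labels force error $\Omega(\log\log n)$. Loukas \cite{loukas} introduced the capacity of a GNN and bounded it from below for tasks such as cycle detection, using results from distributed computing \cite{dko}. Further afield, there are sharp results on average hyperbolicity \cite{cs,yim} and on testing hyperbolicity from a few distances \cite{kp}. These concern typical quadruples or distances and do not control $\delta_v(k)$.

Our results differ from these in three respects. Firstly, we make no global assumption on the graph, and each node receives a guarantee in terms of its own neighborhood. Secondly, the estimates are computed by message passing, with no access to the distance matrix, and we prove matching lower bounds. We are not aware of earlier bounds of either kind for $\delta_v(k)$. Lastly, even for globally hyperbolic graphs, our labels close the gap between $\log n$ and $\log\log n$ in \cite{gl}.

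\section{Background}\label{sec:background}

Graphs are connected, simple and unweighted, and their nodes are named by elements of $\{1,\dots,n\}$, where $n\geq4$. We write $d$ for the path metric of $G=(V,E)$ and $B(v,s)$ for the set of nodes within distance $s$ of $v$. Logarithms are to base $2$, and $\tO$ hides a fixed power of $\log n$.

\subsection{Geometric hyperbolicity}

Four points of a metric space can be paired in three ways, and each pairing gives a sum of two distances. Let $\tau$ be half the gap between the two largest sums. The hyperbolicity of the space is the supremum of $\tau$.

\begin{definition}[Geometric hyperbolicity \cite{lee}]
Let $G_v^k$ be the subgraph induced by $B(v,k)$, with its own path metric and including the interior points of its edges. Its hyperbolicity is denoted by $\delta_v(k)$. For $S\subseteq V$, the hyperbolicity of $(S,d)$ is denoted by $\delta(S)$.
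\end{definition}

If $G_v^k$ is a tree, then $\delta_v(k)=0$. Otherwise, four equally spaced points on a shortest cycle show that $\delta_v(k)\geq3/4$. As $\tau$ is at most half the diameter, $\delta_v(k)\leq k+1/2$. The following comparison is proved in the Appendix.

\begin{Proposition}\label{prop:compare}
For every node $v$ and integer $s\geq1$:
\begin{enumerate}
\item[(a)] $\delta(B(v,s))\leq\delta_v(K)$ whenever $K\geq2s$;
\item[(b)] $\delta_v(s)\leq9\,\delta(B(v,s))+4$.
\end{enumerate}
\end{Proposition}

\subsection{Rooted graphs}

Fix a root $o$ and a breadth-first search (BFS) tree. The \emph{level} of $x$ is $|x|=d(o,x)$. For an integer $t\leq|x|$, let $x_t$ be the ancestor of $x$ at level $t$, with $x_t=o$ if $t\leq0$. The Gromov product is
\[
(x|y)=(x|y)_o=\tfrac12\big(|x|+|y|-d(x,y)\big).
\]
It is at least $|x|-d(x,y)$, and it is at most the level of any node on a geodesic from $x$ to $y$.

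We use two standard facts \cite{gromov,bh}. Let $o\in S$. If $\delta(S)\leq\delta$, then
\begin{equation}\label{eq:gp}
(x|y)\geq\min\{(x|z),(z|y)\}-\delta\qquad(x,y,z\in S).
\end{equation}
Conversely, \eqref{eq:gp} for a single root implies $\delta(S)\leq2\delta$. Applying \eqref{eq:gp} twice along $x_t,x,y,y_t$ gives
\begin{equation}\label{eq:thin}
d(x_t,y_t)\leq4\,\delta(S)\qquad\text{if }t\leq(x|y),
\end{equation}
provided that $S$ contains these four nodes and $o$.

\subsection{Message passing and labels}

A \emph{network} of width $w\geq1$ and depth $L\geq1$ keeps a state of $w$ bits at each node. The initial states are random, with a joint distribution that does not depend on the edges. They may contain identifiers, shared randomness or independent random features \cite{sato}. In each layer, or \emph{round}, the new state of a node is an arbitrary function of its old state and the multiset of its neighbors' states. The output of a node is a function of its final state. Following \cite{loukas}, we call $wL$ the \emph{capacity}. At finite precision, this model includes JSGNN with input features that are independent of the edges.

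A \emph{hub label} \cite{chkz} of $x$ is a list of pairs $(p,\ell)$, where $p$ is a node and $\ell\geq d(x,p)$. Given the labels of $x$ and $y$, let $D(x,y)$ be the least value of $\ell+\ell'$ over entries $(p,\ell)$ and $(p,\ell')$ with a common hub $p$, or $\infty$ if there is none. Always $D\geq d$.

\section{Node-Specific Selection and Representation}\label{sec:main}

In this section, we state the main theorems and prove their upper bounds.

\subsection{Main results}

\begin{definition}[Selector]
Let $\alpha,\lambda\geq1$. A network is an $(\alpha,\lambda)$-\emph{selector} at radius $k$ if, on every graph with at most $n$ nodes, its outputs satisfy
\[
\delta_v(k)\leq\hat\delta_v\leq\alpha\,\delta_v(\lambda k)\qquad\text{for all }v
\]
with probability at least $2/3$.
\end{definition}

Thresholding $\hat\delta_v$ selects the geometry of $v$. A node with a small output has a tree-like $k$-hop neighborhood. A node whose $\lambda k$-hop neighborhood is sufficiently tree-like has a small output.

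In both theorems, $c,C>0$ are absolute constants and
\[
\epsilon_-=c/\lambda+2^{-C\alpha},\qquad\epsilon_+=C/\lambda+2^{-c\alpha}.
\]

\begin{Theorem}[Selection]\label{thm:select}
Let $\alpha\geq C$.
\begin{enumerate}
\item[(a)] If $\lambda\geq C$ and $C\alpha\leq k\leq n$, the least capacity of an $(\alpha,\lambda)$-selector is at least $c(n/k)^{\epsilon_-}$ and at most $\tO(kn^{\epsilon_+})$. The upper bound is attained with width $\tO(n^{\epsilon_+})$ and depth $O(k\log n)$.
\item[(b)] If $2\leq k\leq n$, the least capacity of an $(\alpha,1)$-selector is at least $cn/k$ and at most $\tO(kn^{1+2^{-c\alpha}})$.
\end{enumerate}
\end{Theorem}

Some condition like $k\geq C\alpha$ is needed in (a). For $\alpha\geq2k$, it suffices to recognize trees.

\begin{Theorem}[Representation]\label{thm:represent}
Let $\alpha,\lambda\geq C$.
\begin{enumerate}
\item[(a)] Every graph has hub labels of $\tO(n^{\epsilon_+})$ bits such that
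\[
d(x,y)\leq D(x,y)\leq d(x,y)+\alpha\,\delta_x(K)
\]
for all nodes $x,y$ and all $K\geq\lambda d(x,y)$.
\item[(b)] Let $C\alpha\leq k\leq n$. Suppose that every graph has node labels, of any kind, from which a fixed decoder computes $D(x,y)\geq d(x,y)$. Suppose also that $D(x,y)\leq d(x,y)+\alpha\delta_x(\lambda k)$ whenever $d(x,y)\leq k$ and $\alpha\delta_x(\lambda k)\leq k$. Then some label has at least $c(n/k)^{\epsilon_-}$ bits.
\end{enumerate}
\end{Theorem}

Taking $k=\lceil\log n\rceil$ gives the polylogarithmic thresholds stated in Section~\ref{sec:intro}. Taking $K\geq\lambda n$ in Theorem~\ref{thm:represent}(a) gives polylogarithmic labels with additive error $O(\delta\log\log n)$ on every graph of hyperbolicity $\delta$.

For the constructions, we fix integers
\[
1\leq q\leq\lceil\log n\rceil,\qquad1\leq J\leq\lceil\log\log n\rceil.
\]
We obtain $\lambda=O(q)$, $\alpha=O(J)$ and exponent $1/q+2^{-J}$. The stated upper bounds follow by taking $q$ and $J$ as large as $\lambda$ and $\alpha$ allow. Larger $q$ and $J$ are not needed, since $n^{1/q}$ and $n^{2^{-J}}$ are at most $2$ at the ends of these ranges.

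\subsection{Contraction and hyperbolicity}

We first replace the four-point condition by a condition at single nodes. It is related to the dismantling criterion of \cite{ccpp} and the rooted insize of \cite{ccddmv}. We need a version that is local and tolerates an error proportional to its scale.

\begin{definition}[Contracting node]
In a rooted graph, fix an integer $r\geq1$ and let $t(z)=r\lfloor|z|/r\rfloor-r$. The node $z$ is \emph{$r$-contracting} if $\{x_{t(z)}:x\in B(z,r)\}$ has diameter at most $r/7$.
\end{definition}

Note that $|z|-2r<t(z)\leq|z|-r$, so these ancestors are defined. The following is proved in the Appendix.

\begin{Proposition}\label{prop:contract}
Suppose that $r\leq k$ and every node in $B(v,8k)$ is $r$-contracting.
\begin{enumerate}
\item[(a)] If $x,y\in B(v,k)$ and $t$ is a multiple of $r$ with $|v|-3k\leq t\leq(x|y)$, then $d(x_{t-2r},y_{t-2r})\leq r/7$.
\item[(b)] $\delta_v(k)\leq64r$.
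\end{enumerate}
\end{Proposition}

\subsection{Finding common hubs}\label{subsec:hubs}

To verify contraction, a network must prove that certain nodes are close to each other. It does so by exhibiting a common hub. Letting each node pick the first nearby node in a random order is a classical device \cite{cohen,tz}. We alternate it with a projection toward the root. In a hyperbolic region, each alternation replaces the number of competing hubs by its square root.

Fix an integer $R\geq1$ and put $T=20(J+1)R$. Define
\[
\Pi x=x_t,\qquad t=10R\Big\lfloor\frac{|x|}{10R}+\frac12\Big\rfloor-10R,
\]
so that $d(x,\Pi x)\leq15R$. A \emph{trial} draws $J+1$ independent uniform orderings of $V$. Given radii $\rho_1,\dots,\rho_J\in\{R,3R\}$ and $\rho_{J+1}=R$, set $f_0(x)=x$ and, for $1\leq j\leq J+1$,
\begin{align*}
g_j&=f_{j-1}\circ\Pi,\\
f_j(x)&=\text{the first element of }g_j(B(x,\rho_j))\text{ in ordering }j.
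\end{align*}
The trial produces $2^J$ maps $f=f_{J+1}$, one for each choice of radii. Each phase moves a hub by at most $18R$, so
\begin{equation}\label{eq:hubdist}
d(x,f(x))\leq T\qquad\text{for all }x.
\end{equation}

\begin{Proposition}\label{prop:hub}
Suppose that $|z|$ is a multiple of $10R$ and $\delta(B(z,T)\cup\{o\})\leq R/4$. With probability at least $n^{-2^{-J}}$, one of the maps of a trial is constant on $B(z,R)$.
\end{Proposition}

\begin{proof}
Put $z^{J+1}=z$ and $z^{j-1}=\Pi z^j$. The levels of these nodes are multiples of $10R$. For $j\geq1$ and $x\in B(z^j,4R)$, both $\Pi x$ and $\Pi z^j$ are ancestors at level $|z^j|-10R\leq(x|z^j)$. The nodes involved lie within $10JR+19R\leq T$ of $z$. Hence \eqref{eq:thin} gives
\begin{equation}\label{eq:shrink}
\Pi\big(B(z^j,4R)\big)\subseteq B(z^{j-1},R).
\end{equation}

We choose the radii successively, with $\rho_j$ depending only on the first $j-1$ orderings. The resulting map is one of the maps of the trial. Let $N_j=|f_j(B(z^j,R))|$, so that $N_0\leq n$.

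For $1\leq j\leq J$, condition on the first $j-1$ orderings and write $S(s)=g_j(B(z^j,s))$. Then $|S(0)|=1$, and $|S(4R)|\leq N_{j-1}$ by \eqref{eq:shrink}. We can therefore choose $\rho_j\in\{R,3R\}$ such that $a=|S(\rho_j+R)|$ and $b=|S(\rho_j-R)|$ satisfy $a/b\leq\sqrt{N_{j-1}}$.

For $x\in B(z^j,R)$, the hub $f_j(x)$ belongs to $S(\rho_j+R)$ and comes no later than any element of $S(\rho_j-R)$. The expected number of nodes with these two properties is
\[
1+\frac{a-b}{b+1}\leq\frac ab.
\]
By Jensen's inequality, $\E N_j\leq\sqrt{\E N_{j-1}}$. Thus $\E N_J\leq n^{2^{-J}}$.

Finally, $g_{J+1}(B(z,2R))$ has at most $N_J$ elements by \eqref{eq:shrink}. If $g_{J+1}(z)$ is the first of them in the last ordering, then $f_{J+1}$ is constant on $B(z,R)$. This has probability at least $\E[1/N_J]\geq n^{-2^{-J}}$.
\end{proof}

Let $\calF_R$ consist of the maps of $\lceil10n^{2^{-J}}\ln n\rceil$ independent trials. Then $|\calF_R|=\tO(n^{2^{-J}})$. For each $z$ as in Proposition~\ref{prop:hub}, some $f\in\calF_R$ is constant on $B(z,R)$, except with probability at most $n^{-10}$.

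\subsection{Choosing local roots}\label{subsec:roots}

Neighborhoods must share roots, and we arrange this by a ball-growing argument in the spirit of \cite{ap}. A \emph{partition of density} $p$ makes each node a center independently with probability $p$. Each node joins its nearest center if that center is within distance $30qk$, with ties broken by identifier. Otherwise it remains unassigned. The nodes that join a center form its \emph{cell}. A node $v$ is \emph{padded} if $B(v,15k)$ lies in one cell.

We draw $\lceil80n^{1/q}\ln n\rceil$ independent partitions of density $2^{-i}$ for each $1\leq i\leq\lceil\log n\rceil+2$. This gives $\tO(n^{1/q})$ partitions.

\begin{Proposition}\label{prop:pad}
Each node is padded in at least one partition, except with probability at most $n^{-10}$.
\end{Proposition}

\begin{proof}
Let $m_j=|B(v,30kj)|$. Some $0\leq j<q$ satisfies $m_{j+1}\leq n^{1/q}m_j$. Choose $p=2^{-i}$ with $2m_{j+1}\leq2^i<4m_{j+1}$. With probability
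\[
m_jp(1-p)^{m_{j+1}-1}\geq n^{-1/q}/8,
\]
the ball $B(v,30k(j+1))$ contains exactly one center, and that center lies in $B(v,30kj)$. Every node in $B(v,15k)$ is then within $30kj+15k$ of this center and farther from all others. Repetition gives the claim.
\end{proof}

\subsection{The network}

We now combine these ingredients. The network also justifies its own selections: wherever it reports a small value, it supplies a representation with at most that error.

\begin{Proposition}\label{prop:network}
For $k\leq n$, there is a network of depth $O(qk)$ and width $\tO(n^{1/q+2^{-J}})$ such that, with probability at least $1-1/n$,
\[
\delta_v(k)\leq\hat\delta_v\leq3\cdot10^5J\,\delta_v(K)
\]
for all $v$ and all $K\geq60qk$. With $O(k)$ times this width, it also outputs hub labels such that $D(x,y)\leq d(x,y)+\hat\delta_v$ whenever $\hat\delta_v\leq k$ and $x,y\in B(v,k)$.
\end{Proposition}

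\begin{proof}
\emph{Construction.} Identifiers and orderings are given by independent random integers of $O(\log n)$ bits, long enough that a collision occurs with probability at most $n^{-2}$. We condition on no collision. The orderings are then uniform and independent. A hub is transmitted together with its $J+1$ ordering values. The only aggregations used are coordinatewise minima and maxima.

All partitions are processed in parallel. Flooding for $30qk$ rounds gives each assigned node its center and its distance to that center, which serves as its level. A node that is not a center takes as parent the neighbor with the least triple (level, center, identifier). This neighbor is in the same cell, one level lower. Centers and unassigned nodes have level $0$ and are their own parents. Each node checks in $15k$ rounds whether it is padded.

A node can copy data from its parent by taking a minimum keyed by the same triple. After $s$ such rounds, it holds the data of its $s$th ancestor. Hence the maps in $\calF_R$ can be computed in $T$ rounds, and \eqref{eq:hubdist} holds even near the boundaries of cells. Two tests are run.

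\begin{enumerate}
\item \emph{Tree test.} A node is \emph{flagged} if it has a neighbor on its own level or two neighbors on the level below. Extreme identifiers, collected in three slots indexed by level modulo $3$, detect this. A padded node $v$ passes if no node in $B(v,2k)$ is flagged.

\item \emph{Test at scale $R$.} This is run for every power of two $R\geq1$ with
\[
r:=14T=280(J+1)R\leq k.
\]
A node $z$ is \emph{certified} if, for some $f\in\calF_R$, the map $x\mapsto f(x_{t(z)})$ is constant on $B(z,r)$. To check this, each $x$ records $f(x_t)$ for the three multiples $t$ of $r$ in $(|x|-3r,|x|]$, in slot $t/r$ modulo $3$. Then $r$ rounds of minima and maxima decide constancy in each slot. This takes at most $5r$ rounds in all. A padded node $v$ passes if every node in $B(v,8k)$ is certified.
\end{enumerate}

The output is $0$ if $v$ passes the tree test in some partition. Otherwise it is the minimum of $k+1/2$ and the values $64r$ over all tests passed by $v$. The depth and width are as claimed.

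\emph{The estimate is never too small.} Let $v$ be padded, with center $o$. Its tests involve only nodes in $B(v,13k)$. We may therefore analyze them after extending the parent map of its cell to a BFS tree of $G$ rooted at $o$.

A node of highest level on a cycle is flagged. Passing the tree test thus implies $\delta_v(k)=0$. By \eqref{eq:hubdist}, a certified node is $r$-contracting, since $2T=r/7$. Passing at scale $R$ thus implies $\delta_v(k)\leq64r$ by Proposition~\ref{prop:contract}.

\emph{The estimate is not too large.} Condition on the partitions, and for each $v$ fix one in which it is padded, using Proposition~\ref{prop:pad}. Put $\delta=\delta_v(K)$ and $S=B(v,30qk)$. The set $S$ contains $o$ and $B(v,15k)$, and $\delta(S)\leq\delta$ by Proposition~\ref{prop:compare}(a).

Suppose $\delta=0$. A flagged node in $B(v,2k)$ would yield a cycle formed from its incident edges and geodesics to $o$. This cycle would lie in the tree $G_v^K$, which is impossible. So $v$ passes the tree test.

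Otherwise $\delta\geq3/4$. Let $R$ be the least power of two with $R\geq4\delta$, so that $R<8\delta$. If $r>k$, then $\hat\delta_v\leq k+1/2\leq64r$. If $r\leq k$, consider $z\in B(v,8k)$ and $x\in B(z,r)$. Since $(x|z)\geq|z|-r\geq t(z)$, inequality \eqref{eq:thin} gives
\[
x_{t(z)}\in B(z_{t(z)},R).
\]
The level of $z_{t(z)}$ is a multiple of $10R$, and its $T$-ball lies in $S$. By Proposition~\ref{prop:hub}, $z$ is certified except with probability $n^{-10}$. A union bound over $v$, $z$ and $R$ shows that, with the required probability, $\hat\delta_v\leq64r\leq3\cdot10^5J\delta$ in all cases.

\emph{Labels.} For each partition and each $0\leq s\leq6k$, let $x'$ be the $s$th ancestor of $x$. Add to the label of $x$ the entry $(x',s)$, and the entries $(f(x'),s+T)$ for all scales and all $f\in\calF_R$. Let $x,y\in B(v,k)$.

If $v$ passes the tree test, a geodesic from $x$ to $y$ lies in $B(v,2k)$ and has no flagged node. It therefore descends and then ascends along parent edges. Its lowest node is a common hub, so $D(x,y)=d(x,y)$.

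Suppose instead that $v$ passes at scale $R$. Let $t=r\lfloor(x|y)/r\rfloor$. Since $(x|y)\geq|v|-2k$, Proposition~\ref{prop:contract}(a) gives $d(x_{t-2r},y_{t-2r})\leq r/7$. The node $x_{t-2r}$ lies in $B(v,6k)$, so it is certified. Hence $f(x_{t-3r})=f(y_{t-3r})$ for some $f\in\calF_R$; if $t\leq2r$, this is trivial. Both ancestors are at most $2k+4r\leq6k$ steps away. Therefore
\[
D(x,y)\leq|x|+|y|-2(t-3r)+2T\leq d(x,y)+9r.\qedhere
\]
\end{proof}

This proves the upper bound in Theorem~\ref{thm:select}(a). For part (b), we omit the partitions. For every $v$, we run the two tests on the graph $G_v^k$ itself, rooted at $v$, in a separate channel keyed by the identifier of $v$. Flooding for $k$ rounds sets up these channels, and a node takes part in at most $n$ of them. The same proof applies with $S$ the whole node set of $G_v^k$ and $\delta=\delta_v(k)$. The depth is $O(k)$ and the width is $\tO(n^{1+2^{-J}})$.

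\subsection{Labels for all pairs}

The labels of Proposition~\ref{prop:network} grow with $k$. When the encoder sees the whole graph, we can remove this dependence by a centroid decomposition, as is usual for distance labels of trees.

\begin{proof}[Proof of Theorem~\ref{thm:represent}(a)]
We first treat a graph $H$ of hyperbolicity $\delta$ and obtain labels with $\tO(n^{2^{-J}})$ entries and additive error $O(J\delta)$. If $H$ is a tree, its centroid decomposition gives exact hub labels with $O(\log n)$ entries. So assume $\delta\geq3/4$, and put $R=\lceil4\delta\rceil$ and $\Lambda=R(\lceil\log n\rceil+2)$.

Given a set $Y$ of at least two nodes, choose a root $o$ in $H$ minimizing $\sum_{y\in Y}d(o,y)$. Link $x,y\in Y$ if $(x|y)\geq\Lambda$, and let $Y'$ be a connected component of this relation with at least two nodes. Repeated bisection of a chain, using \eqref{eq:gp}, shows that
\[
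(x|y)\geq\Lambda-\delta\lceil\log n\rceil\geq2R\qquad(x,y\in Y').
\]
Fix $x\in Y'$ and put $o'=x_{2R}$. For $y\in Y'$, we have $(o'|y)\geq2R-\delta$, and hence $d(o',y)\leq|y|-3R/2$. For all other $y$, we have $d(o',y)\leq|y|+2R$. Minimality of $o$ gives $|Y'|\leq\frac47|Y|$.

Start with all nodes of $H$ and recurse on the components. Each node is associated with $O(\log n)$ roots. Any two distinct nodes share a root for which $(x|y)<\Lambda$.

For each root, fix a BFS tree and a family $\calF_R$ that has a constant map on $B(z,R)$ for every $z$ whose level is a multiple of $10R$. Such a family exists by Proposition~\ref{prop:hub}. Give $x$ the entry $(x,0)$ and, for each of its roots, the entries
\[
\big(f(x_t),\,|x|-t+T\big),
\]
where $f\in\calF_R$ and $t$ is a multiple of $10R$ in $[0,\min\{\Lambda,|x|\}]$. For $x\neq y$, use their shared root and the largest such $t\leq(x|y)$. By \eqref{eq:thin}, $d(x_t,y_t)\leq R$, so the two nodes have a common hub. The error is at most $20R+2T=O(J\delta)$.

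Now let $G$ be arbitrary. For each power of two $1\leq k<2n$, fix partitions as in Proposition~\ref{prop:pad} so that every node is padded in one of them. For each center $o$, apply the construction above to $H=G_o^{30qk}$, but give the resulting labels only to the nodes in the cell of $o$. Distances in $H$ dominate distances in $G$, so all entries are valid. Each node receives $\tO(n^{1/q+2^{-J}})$ bits.

For $x\neq y$, take $k/2<d(x,y)\leq k$ and a partition in which $x$ is padded, with center $o$. Then $d_H(x,y)=d(x,y)$, and the nodes of $H$ lie in $B(x,60qk)$. Let $K\geq240q\,d(x,y)$. If $\delta_x(K)=0$, then $H$ is a tree. Otherwise, Proposition~\ref{prop:compare} bounds the hyperbolicity of $H$ by $9\delta_x(K)+4\leq15\delta_x(K)$. In both cases the error is $O(J\delta_x(K))$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, we show that each term in the exponent is necessary. The bounds hold for arbitrary update functions, whatever the geometry in which they are computed.

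\subsection{Setting}

We use two known results. Firstly, suppose that Alice and Bob hold subsets $\mathsf A$ and $\mathsf B$ of an $M$-element set. Deciding whether $\mathsf A\cap\mathsf B=\emptyset$ with error at most $1/3$ requires $\Omega(M)$ bits of communication, even with shared randomness \cite{ks}. Secondly, for $N\geq2$ and $g\geq3$, there is a possibly disconnected graph $\Gamma$ with $N$ nodes, girth greater than $g$ and
\begin{equation}\label{eq:girth}
M\geq\tfrac19N^{1+1/g}
\end{equation}
edges \cite[Lemma 15.3.2]{matousek}.

Suppose that a graph has two sides, determined by $\mathsf A$ and $\mathsf B$ respectively, and joined by $b$ fixed edges. The players can simulate a network by exchanging $2bwL$ bits, as in \cite{dko,loukas}. If the outputs let them decide disjointness with $O(1)$ further bits, then
\begin{equation}\label{eq:cut}
wL=\Omega(M/b).
\end{equation}
When the parameter $N$ below is too small for a construction, the claimed bound is at most an absolute constant and holds after decreasing $c$.

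\subsection{The cost of the radius}

Let $k\geq2$, $g=\lceil5\lambda\rceil$ and $N=\lfloor\sqrt{n/(3k)}\rfloor$. We may assume $N\geq g$. We adapt the cycle detection construction of \cite{dko}. Take $\mathsf A,\mathsf B\subseteq E(\Gamma)$ and two copies $u_A,u_B$ of each node $u$ of $\Gamma$, joined by an edge.

For each edge $uu'$ of $\Gamma$, join $u_A$ to $u'_A$ by a path of length $k-1$, and delete its last edge unless $uu'\in\mathsf A$. Do the same on Bob's side using $\mathsf B$. For connectivity, join a new node to every $u_B$ by a path of length $gk$. There are at most $3kN^2\leq n$ nodes, and $b=N$.

If $uu'\in\mathsf A\cap\mathsf B$, then $u_A$ lies on a cycle of length $2k$. Hence $\hat\delta_{u_A}>0$.

If the sets are disjoint, a cycle avoiding the new node projects to a nonempty closed trail in $\Gamma$. Its length is therefore greater than $g(k-1)\geq2\lambda k+1$. Cycles through the new node also exceed this length. So every $G_v^{\lambda k}$ is a tree and all outputs are zero. By \eqref{eq:girth} and \eqref{eq:cut}, for every $\alpha$,
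\begin{equation}\label{eq:radius}
wL=\Omega\big((n/k)^{1/(12\lambda)}\big).
\end{equation}

For labels, take $\mathsf A=\emptyset$. Then $\delta_x(\lambda k)=0$ everywhere, and $D(u_B,u'_B)=k-1$ exactly when $uu'\in\mathsf B$. The labels of the $N$ nodes $u_B$ determine $\mathsf B$. Their maximum length is thus $\Omega(M/N)$, which gives the bound \eqref{eq:radius} again.

\subsection{The cost of the accuracy}\label{subsec:accuracy}

We use a truncated combinatorial horoball \cite{gm}. The resulting bound for labels is essentially that of \cite{gl}.

Let $m\geq3$, $g=8^m$, $\mathsf A,\mathsf B\subseteq E(\Gamma)$ and $F=E(\Gamma)\setminus\mathsf B$. Write $d_F$ for the distance using only edges in $F$. The nodes of $G$ are the pairs $(u,i)$, for $u$ in $\Gamma$ and $0\leq i\leq2m$, together with a root $o$. The edges are as follows:
\begin{itemize}
\item $(u,i)$ is adjacent to $(u,i+1)$, and $(u,2m)$ is adjacent to $o$;
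\item $(u,0)$ is adjacent to $(u',0)$ if $uu'\in\mathsf A$;
\item for $i\geq1$, $(u,i)$ is adjacent to $(u',i)$ if $0<d_F(u,u')\leq2^i$.
\end{itemize}
Alice holds row $0$ and Bob holds the rest, so $b=N$. The diameter is at most $4m+2$. Edges of the first kind form a BFS tree, in which $(u,i)$ has level $2m+1-i$.

\begin{Proposition}\label{prop:gap}
The hyperbolicity of $G$ is at most $896$ if $\mathsf A\cap\mathsf B=\emptyset$, and at least $m/4$ otherwise. Moreover, for $uu'\in E(\Gamma)$, the distance between $(u,m)$ and $(u',m)$ is $1$ if $uu'\in F$, and at least $m$ otherwise.
\end{Proposition}

\begin{proof}
Suppose $\mathsf A\subseteq F$. We show that every node $z$ is $14$-contracting. This is clear if $t(z)\leq0$. Otherwise $z=(u,i)$, and level $t(z)$ is a row $i^*\geq i+14$. A path of length at most $14$ from $z$ avoids $o$. It moves the first coordinate by at most $\sum_{j=0}^{13}2^{i+j}<2^{i^*}$ in $d_F$. Thus $x_{t(z)}$ is equal or adjacent to $z_{t(z)}$ for all $x\in B(z,14)$. Proposition~\ref{prop:contract}, with radius $4m+2$, gives the bound $64\cdot14=896$.

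Next, let $uu'\in E(\Gamma)\setminus F$. The girth of $\Gamma$ gives $d_F(u,u')\geq8^m$. A path of length less than $m$ from $(u,m)$ stays in rows $1,\dots,2m-1$. It moves the first coordinate by less than $m4^m\leq8^m$, and so cannot reach $(u',m)$. The case $uu'\in F$ is immediate.

Finally, if $uu'\in\mathsf A\cap\mathsf B$, then $(u,0)$ and $(u',0)$ have Gromov product $2m+1/2$. Their ancestors in row $m$ are at distance at least $m$. Now \eqref{eq:thin} shows that the hyperbolicity is at least $m/4$.
\end{proof}

Take $m=\lceil3600\alpha\rceil$, $k\geq4m+2$ and $N=\lfloor n/k\rfloor$. Then $G$ has at most $n$ nodes and $G_v^k=G_v^{\lambda k}=G$ for every $v$. A selector outputs at most $896\alpha$ on disjoint inputs, and at least $900\alpha$ otherwise. Hence, for every $\lambda$,
\begin{equation}\label{eq:accuracy}
wL=\Omega\big((n/k)^{8^{-m}}\big).
\end{equation}

For labels, take $\mathsf A=\emptyset$. Since $1+896\alpha<m$ and $896\alpha\leq k$, the labels of row $m$ determine $F$. Their maximum length is again $\Omega(M/N)$.

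The larger of \eqref{eq:radius} and \eqref{eq:accuracy} is at least their geometric mean. This proves the lower bound in Theorem~\ref{thm:select}(a), and also Theorem~\ref{thm:represent}(b).

\subsection{The exact radius}

For Theorem~\ref{thm:select}(b), we adapt the odd cycle construction of \cite{dko}. Let $N=\lfloor n/(4k)\rfloor$ and $\mathsf A,\mathsf B\subseteq\{1,\dots,N\}^2$. For each $i\leq N$, join nodes $a_i,b_i$ by a path of length $2k-2$ with midpoint $v_i$. For each $j\leq N$, take an edge $x^jy^j$. Add the edge $a_ix^j$ if $(i,j)\in\mathsf A$, and the edge $b_iy^j$ if $(i,j)\in\mathsf B$. For connectivity, add an edge $pp'$, with $p$ adjacent to all $a_i$ and $p'$ adjacent to all $x^j$.

Bob holds the nodes $b_i$ and $y^j$, so $b=2N$. The ball $B(v_i,k)$ consists of the $i$th path and the neighbors of its ends. It induces a tree exactly when no $(i,j)$ lies in $\mathsf A\cap\mathsf B$. By \eqref{eq:cut} with $M=N^2$, we obtain $wL=\Omega(n/k)$ for every $\alpha$. This completes the proof of Theorem~\ref{thm:select}.

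\subsection{Distribution alignment}

JSGNN aligns distributions, which is weaker than estimating each node. Let $\mu_G$ and $\nu_G$ be the empirical distributions of the values $\delta_v(k)$ and of the outputs of a network, respectively. Both are taken on the scale $[0,k+1/2]$. Even a small constant relative error in the Wasserstein distance $W_2$ requires polynomial capacity.

\begin{Corollary}\label{cor:wasserstein}
There are absolute constants $c,C>0$ such that the following holds for $C\leq k\leq n$. If a network achieves $W_2(\nu_G,\mu_G)\leq ck$ with probability at least $2/3$ on every graph with at most $n$ nodes, then $wL+\log n\geq c(n/k)^c$.
\end{Corollary}

\begin{proof}
Use the graphs of Section~\ref{subsec:accuracy} with $m=7200$ and $N=\lfloor\sqrt{n/k}\rfloor$. Subdivide each edge into $j=\lfloor k/(4m+3)\rfloor$ edges. Reserving names for all possible subdivision nodes requires at most $kN^2\leq n$ names, and the cut still has $N$ edges.

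Subdivision multiplies the hyperbolicity by $j$, and the diameter is now at most $k$. Hence $\mu_G$ is a point mass, located at most at $896j$ on disjoint inputs and at least at $1800j$ otherwise. For small $c$, we have $ck\leq100j$. By Markov's inequality, at least $15/16$ of the outputs are then within $400j$ of this point. The players decide disjointness by counting the outputs on each side of $1300j$, using $O(\log n)$ further bits. Thus $NwL+\log n=\Omega(M)$, and \eqref{eq:girth} gives the claim.
\end{proof}

These bounds concern one network that must work on all graphs. They do not apply to a network fitted to one fixed graph, as in the experiments of \cite{lee}, or to a network that receives precomputed structural features.

\section{Conclusion}\label{sec:conclusion}

We have determined, up to absolute constants in the two terms of the exponent, how large a message passing network must be to recover geometric hyperbolicity at every node. The same exponent governs the size of representations whose error around each node is controlled by that node's hyperbolicity. Localized hyperbolicity is therefore a valid guide to representation on arbitrary graphs, and it can be recovered with small polynomial width once the radius is relaxed by a constant factor. Our constants are large, and we prove that the networks exist without showing that training finds them. It remains to determine the constants in \eqref{eq:law}, and to decide which deterministic permutation-equivariant architectures can approximate $\delta_v(k)$.

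\appendices

\section{Proof of Proposition~\ref{prop:compare}}

\begin{proof}
A geodesic between two nodes of $B(v,s)$ stays in $B(v,2s)$. Their distances in $G$ and $G_v^K$ therefore agree, which proves (a).

For (b), put $\eta=\delta(B(v,s))$ and root the graph at $v$. For $x,y\in B(v,s)$, let $j=\max\{0,\lfloor(x|y)-2\eta\rfloor\}$. By \eqref{eq:thin}, $d(x_j,y_j)\leq4\eta$. If $j>0$, a geodesic between these ancestors has levels at most $j+2\eta\leq(x|y)\leq s$. If $j=0$, they coincide. The distance between $x$ and $y$ in $G_v^s$ is thus at most
\[
|x|+|y|-2j+4\eta\leq d(x,y)+8\eta+2,
\]
and it is at least $d(x,y)$. So $\tau\leq9\eta+2$ for any four nodes of $G_v^s$. Moving four arbitrary points to their nearest nodes changes each distance by at most $1$, and hence changes $\tau$ by at most $2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:contract}}

\begin{proof}
Put $a=r/7$. We first record one contraction step. Let $s\geq|v|-4k$ be a multiple of $r$. Let $p,p'\in B(v,2k)$ have level at least $s$. Then
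\begin{equation}\label{eq:step}
d(p_s,p'_s)\leq r\quad\Longrightarrow\quad d(p_{s-r},p'_{s-r})\leq a.
\end{equation}
This is trivial if $s\leq0$. Otherwise $p_s\in B(v,8k)$ is $r$-contracting, and $t(p_s)=s-r$.

We claim the following. Let $t\geq|v|-3k$ be a multiple of $r$. Let $\gamma$ be a geodesic from $x$ to $y$ that lies in $B(v,2k)$ and has all levels at least $t$. Then
\begin{equation}\label{eq:claim}
d(x_{t-2r},y_{t-2r})\leq a.
\end{equation}
We use downward induction on $t$. The claim is vacuous for large $t$. By \eqref{eq:step} with $s=t-r$, it suffices to show that $d(x_{t-r},y_{t-r})\leq r$. If all levels on $\gamma$ are at least $t+r$, this follows from the induction hypothesis.

Otherwise, let $x'$ and $y'$ be the first and last nodes of $\gamma$ with level at most $t+r$. The segment from $x$ to $x'$ is either trivial or has all levels at least $t+r$. The same holds for the segment from $y'$ to $y$. By induction,
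\begin{equation}\label{eq:ends}
d(x_{t-r},x'_{t-r})\leq a,\qquad d(y_{t-r},y'_{t-r})\leq a.
\end{equation}

Put $\ell=d(x',y')$, and cut the middle segment into $N=\lceil\ell/r\rceil$ pieces of length at most $r$. Let $p,p'$ be the ends of a piece. Since $p$ is $r$-contracting, $d(p_{t(p)},p'_{t(p)})\leq a$. Also $t(p)\geq t-r$, so repeated use of \eqref{eq:step} gives $d(p_{t-r},p'_{t-r})\leq a$. Summing over the pieces,
\[
d(x'_{t-r},y'_{t-r})\leq Na.
\]
Each of $x',y'$ is within $2r$ of its ancestor at level $t-r$. Therefore
\[
(N-1)r<\ell\leq4r+Nr/7,
\]
which forces $N\leq5$. Together with \eqref{eq:ends}, this gives $d(x_{t-r},y_{t-r})\leq7a=r$ and proves \eqref{eq:claim}.

A geodesic between $x,y\in B(v,k)$ lies in $B(v,2k)$ and has all levels at least $(x|y)$. Part (a) follows.

For (b), take $x,y,z\in B(v,k)$, and put $\mu=\min\{(x|z),(z|y)\}$ and $t=r\lfloor\mu/r\rfloor$. Since $\mu\geq|v|-2k$, we have $t\geq|v|-3k$. Applying (a) to the pairs $x,z$ and $z,y$ gives $d(x_{t-2r},y_{t-2r})\leq2a$. Hence
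\[
(x|y)\geq t-2r-a\geq\mu-3r-a.
\]
Thus \eqref{eq:gp} holds on $B(v,k)\cup\{o\}$ with constant $3r+a$, since triples containing $o$ satisfy it trivially. It follows that $\delta(B(v,k))\leq44r/7$. Proposition~\ref{prop:compare}(b) now gives $\delta_v(k)\leq396r/7+4\leq64r$.
\end{proof}

\end{document}
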